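# One Inequality for Both Loops: A Short Proof of Convergence for Adversarial Training on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a theorem of Mianjy and Arora: on linearly separable data, adversarial training with a reflected loss yields a two-layer Leaky ReLU network with small $\beta$-robust error, whatever the width and bounded initialization. We give a short, self-contained proof. The attack and the learner perform the same logistic update, one on the input and the other on the weights, so a single inequality, derived from $e^s\ge 1+s$, controls both. The argument also halves the required value of $\beta$ and removes a factor of $1/\epsilon$ from the number of attack steps.

## 1 Introduction

Adversarial training [MMS+18] nests two optimization procedures. An inner loop perturbs each example by projected gradient descent (PGD), and an outer loop fits the network to the perturbed example. For neural networks neither problem is convex, and most analyses treat the inner loop as a black box.

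Mianjy and Arora [MA23] analyze both loops for two-layer Leaky ReLU networks under a margin assumption. Their proof, the only one we know of, has three separate parts:

- a regret bound for the attack, which is then converted from the reflected loss to the loss derivative;
- a Perceptron argument for the learner, which tracks a correlation and a norm;
- a truncation of the loss derivative, which joins the two.

We show that one lemma suffices. This note contributes the following.

1. We isolate a one-step inequality for the logistic update (Lemma 3.6). Applying it once to each loop proves the main result of [MA23], their Theorem 3.4.
2. We obtain that result under weaker hypotheses. The threshold on $\beta$ is halved, and the attack needs $4\nu^2/\eta_{\mathtt{atk}}$ steps instead of $8\nu^2/(\eta_{\mathtt{atk}}\epsilon)$.
3. We recover their separate guarantee for the attack, their Theorem 3.2, from the same inequality, although the main proof no longer needs it.

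**Notation.** We write $[T]=\{1,\dots,T\}$. Vectors carry the Euclidean inner product and norm, and matrices the Frobenius ones. The projection $\Pi_{\mathcal C}$ onto a closed convex set $\mathcal C$ does not increase the distance to any point of $\mathcal C$.

### 1.1 Related Work

**Linear models.** Tracking the squared distance to a scaled separator is a classical way to prove the Perceptron theorem [Nov62, DHS01]. Perceptron-style analyses of logistic regression appear in [JT18, Tyu24]. Charles et al. [CRWP19] adapt such analyses to adversarial training of linear predictors. Like them, we use the fact that perturbations of size $\nu$ reduce the margin by at most $\nu$.

**Non-linear models.** Brutzkus et al. [BGMSS18] and Frei, Cao and Gu [FCG21] extend the Perceptron argument to Leaky ReLU networks, and our comparator matrix is theirs. The use of $-\ell'$ as a proxy for the error follows [CG19, FCG21]. The closest relative of our lemma is Lemma 2.6 of Ji and Telgarsky [JT20], a squared-distance bound for ReLU networks based on homogeneity and convexity of the loss. Adversarial training of wide networks is studied in [GCL+19, ZPD+20, LT23], with the attack either given or assumed optimal.

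From [MA23] we take the algorithm and the notion of an effective attack. We also take two ideas for the inner loop: measuring the distance to an effective attack, and bounding the linearization error through the neurons that change sign. Our proof differs from theirs in three respects.

- One potential inequality serves both loops. There is no pair of recursions and no quadratic inequality to solve.
- The attack only has to reach a fixed threshold. This removes the regret bound, the conversion between losses and the truncation.
- Both loops are analyzed deterministically. Expectation is taken once, at the end.

Section 2 fixes the setting, Section 3 states and proves the results, and Section 4 discusses their limits.

## 2 Preliminaries

The network is $f_W(x)=\sum_{r=1}^m a_r\sigma(\langle w_r,x\rangle)$, where $w_r$ is the $r$-th row of $W\in\mathbb R^{m\times d}$ and $\sigma(z)=\max\{\alpha z,z\}$ with $0<\alpha\le1$. The top layer $a\in\{\pm\kappa\}^m$ is frozen, and we put $K:=\|a\|=\kappa\sqrt m>0$. The initialization is any $W_1$ with $\|W_1\|_F\le\omega$. A random choice of $(a,W_1)$, independent of the data, is covered by conditioning.

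Gradients are computed with any fixed value $\sigma'(0)\in[\alpha,1]$. Thus $\alpha\le\sigma'\le1$ and $\sigma(z)=\sigma'(z)z$, which gives

$$
\langle\nabla_x f_W(x),x\rangle=f_W(x)=\langle\nabla_W f_W(x),W\rangle. \tag{1}
$$

The learner uses the loss $\ell(z)=\log(1+e^{-z})$, and the attack uses its reflection $\ell_-(z)=-\ell(-z)$. We write

$$
\phi(z):=-\ell'(z)=\frac1{1+e^z}.
$$

This function is decreasing, takes values in $(0,1)$, and satisfies $\phi(-z)=1-\phi(z)$. Labels lie in $\{\pm1\}$, and the allowed perturbations of $x$ form the ball $\Delta(x)=\{\delta:\|\delta-x\|\le\nu\}$. In the two algorithms below, step sizes are positive and iteration counts are positive integers.

> **Algorithm 1 (PGD attack).** Given $W$ and $(x,y)$, set $\delta_1=x$. For $s\in[T_{\mathtt{atk}}]$, set
> $$\delta_{s+1}=\Pi_{\Delta(x)}\big(\delta_s+\eta_{\mathtt{atk}}\nabla_\delta\,\ell_-(yf_W(\delta_s))\big).$$
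> Return an iterate $\delta_{\mathtt{atk}}$ that maximizes $\ell_-(yf_W(\delta_s))$, equivalently minimizes $yf_W(\delta_s)$, over $s\in[T_{\mathtt{atk}}]$.

> **Algorithm 2 (Adversarial training).** For $t\in[T_{\mathtt{tr}}]$, draw a fresh example $(x_t,y_t)\sim\mathcal D$. Let $\tilde x_t$ be the output of Algorithm 1 on $W_t$ and $(x_t,y_t)$. Holding $\tilde x_t$ fixed, set
> $$W_{t+1}=W_t-\eta_{\mathtt{tr}}\nabla_W\,\ell(y_tf_{W_t}(\tilde x_t)).$$

## 3 Main Results

**Definition 3.1 (Effective attacks [MA23]).** A point $\delta_*\in\Delta(x)$ is a *$\beta$-effective attack* on $W$ at $(x,y)$ if $yf_W(\delta_*)\le-\beta\|W\|_F$. The *$\beta$-robust error* $\varepsilon_\beta(W)$ is the probability, over $(x,y)\sim\mathcal D$, that such a point exists.

In [MA23] the error is defined with a strict inequality. Ours is at least as large, so upper bounds transfer.

The first result says that whenever an effective attack exists, PGD returns a point at which the loss derivative is bounded away from zero.

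**Theorem 3.2 (Inner loop).** *Suppose that*

$$
\beta\ge\nu(1-\alpha)K,\qquad \eta_{\mathtt{atk}}K^2\|W\|_F^2\le1,\qquad T_{\mathtt{atk}}\ge\frac{4\nu^2}{\eta_{\mathtt{atk}}}. \tag{2}
$$

*If a $\beta$-effective attack on $W$ at $(x,y)$ exists, then $\phi(yf_W(\delta_{\mathtt{atk}}))\ge1/4$.*

The guarantee for training requires separable data.

**Assumption 3.3.** There are a unit vector $v_*$ and constants $R$ and $\gamma>\nu$ such that $\|x\|\le R$ and $y\langle v_*,x\rangle\ge\gamma$ almost surely under $\mathcal D$.

Put $\mu:=\alpha K(\gamma-\nu)$ and $\eta_{\max}:=K^{-2}(R+\nu)^{-2}$.

**Theorem 3.4 (End-to-end guarantee).** *Let Assumption 3.3 hold, let $\eta_{\mathtt{tr}}\le\eta_{\max}$, and suppose that (2) holds in each round with $W=W_t$. For every $\epsilon>0$, if*

$$
T_{\mathtt{tr}}\ge T_0:=\frac{32+8\omega\mu\epsilon}{\eta_{\mathtt{tr}}\,\mu^2\epsilon^2},
\qquad\text{then}\qquad
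\frac1{T_{\mathtt{tr}}}\sum_{t=1}^{T_{\mathtt{tr}}}\mathbb E\,\varepsilon_\beta(W_t)\le2\epsilon .
$$

*In particular, $\mathbb E\,\varepsilon_\beta(W_\tau)\le2\epsilon$ for some $\tau\in[T_{\mathtt{tr}}]$.*

Before proving these theorems, we compare them with the original statement.

**Recovering the Original Constants.** The iteration bound in [MA23] is

$$
B:=\frac{64(R+\nu)^2(1+\omega\gamma\alpha\kappa\sqrt m\,\epsilon)}{(\gamma-\nu)^2\alpha^2\epsilon^2}.
$$

**Corollary 3.5 (Theorem 3.4 of [MA23]).** *Let Assumption 3.3 hold, and let $\epsilon>0$, $\beta\ge2\nu(1-\alpha)\kappa\sqrt m$ and $\eta_{\mathtt{tr}}\le\eta_{\max}$. Suppose that $\eta_{\mathtt{atk}}\kappa^2m\|W_t\|_F^2\le1$ and $T_{\mathtt{atk}}\ge8\nu^2/(\eta_{\mathtt{atk}}\epsilon)$ in each round. Then, within $(\eta_{\max}/\eta_{\mathtt{tr}})B$ iterations, Algorithm 2 has an iterate with $\mathbb E\,\varepsilon_\beta(W_\tau)\le2\epsilon$.*

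*Proof.* If $\epsilon\ge1/2$, then $W_1$ already qualifies. Otherwise (2) holds, and $T_0\ge1$ because $R\ge\gamma$. Since $\mu\le\gamma\alpha\kappa\sqrt m$, we get $\lceil T_0\rceil\le2T_0\le(\eta_{\max}/\eta_{\mathtt{tr}})B$. ∎

**Role of the Step Size.** At $\eta_{\mathtt{tr}}=\eta_{\max}$ the bound is exactly $B$. For smaller steps, the printed theorem omits the factor $\eta_{\max}/\eta_{\mathtt{tr}}$, although it is present in Lemma 3.7 of [MA23], from which that theorem is derived.

The statement is false without some such factor. Take $d=m=\alpha=\kappa=\omega=R=\gamma=1$, $\nu=1/2$, $\beta=0$, $W_1=-1$, and $(x,y)=(1,1)$ almost surely. Each update moves $W$ by at most $3\eta_{\mathtt{tr}}/2$. If $\eta_{\mathtt{tr}}<1/(2B)$, the weight therefore stays negative for $B$ updates. When $a=1$, which has probability $1/2$ under a random sign, all these iterates have error $1$. The conclusion thus fails for every $\epsilon<1/4$.

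**Total Cost.** Inequality (5) below, with $\lambda=0$, gives $\|W_t\|_F^2\le\omega^2+2\eta_{\mathtt{tr}}t$. We may therefore take $\eta_{\mathtt{atk}}^{-1}=K^2(\omega^2+2\eta_{\mathtt{tr}}t)$ in round $t$, and (2) asks for $O(t)$ attack steps. With all parameters other than $\epsilon$ fixed, the total number of gradient steps is $O(\epsilon^{-4})$. The corresponding worst-case bound in [MA23] is $O(\epsilon^{-5})$.

**Halfspaces.** When $\alpha=1$, condition (2) allows $\beta=0$, so Theorem 3.4 bounds the ordinary robust error.

### 3.1 Proofs

Both algorithms take steps of the form treated in the next lemma.

**Lemma 3.6 (One logistic step).** *Let $\mathcal C$ be a closed convex subset of a Euclidean space. Let $\eta>0$ and $\eta\|g\|^2\le1$, and set $q=\phi(\langle g,z\rangle)$ and $z^+=\Pi_{\mathcal C}(z+\eta qg)$. Then, for every $u\in\mathcal C$,*

$$
\|z^+-u\|^2\le\|z-u\|^2+\eta\big[\,2-q\,(3+2\langle g,u\rangle)\,\big].
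$$

*Proof.* We have $\langle g,z\rangle\le e^{\langle g,z\rangle}-1=1/q-2$, so $q\langle g,z\rangle\le1-2q$. Also $\eta q^2\|g\|^2\le q$. Hence

$$
\begin{aligned}
\|z^+-u\|^2-\|z-u\|^2&\le2\eta q\langle g,z-u\rangle+\eta^2q^2\|g\|^2\\
&\le\eta\big[\,2(1-2q)-2q\langle g,u\rangle+q\,\big]. \qquad ∎
\end{aligned}
$$

For the inner loop, we take $u$ to be an effective attack.

*Proof of Theorem 3.2.* Let $\delta_*$ be $\beta$-effective, and put

$$
g_s=-y\nabla_xf_W(\delta_s)=-y\sum_r a_r\sigma'(\langle w_r,\delta_s\rangle)w_r,\qquad q_s=\phi(-yf_W(\delta_s)).
$$

The update is $\delta_{s+1}=\Pi_{\Delta(x)}(\delta_s+\eta_{\mathtt{atk}}q_sg_s)$. By (1), $q_s=\phi(\langle g_s,\delta_s\rangle)$. By Cauchy–Schwarz, $\|g_s\|\le\sum_r|a_r|\|w_r\|\le K\|W\|_F$. So Lemma 3.6 applies.

For real $b,c$ we have $|\sigma(c)-\sigma'(b)c|\le(1-\alpha)|b-c|$. Indeed, the left side equals $|\sigma'(c)-\sigma'(b)|\,|c|$, which vanishes if $bc>0$, and otherwise $|c|\le|b-c|$. Summing over neurons with $b=\langle w_r,\delta_s\rangle$ and $c=\langle w_r,\delta_*\rangle$ gives

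$$
\langle g_s,\delta_*\rangle\ge-yf_W(\delta_*)-(1-\alpha)K\|W\|_F\,\|\delta_s-\delta_*\|. \tag{3}
$$

By (2), the right side is nonnegative whenever $\|\delta_s-\delta_*\|\le\nu$.

Suppose that $\phi(yf_W(\delta_{\mathtt{atk}}))<1/4$. By the choice of $\delta_{\mathtt{atk}}$, we then have $q_s>3/4$ for all $s\in[T_{\mathtt{atk}}]$. Lemma 3.6 gives

$$
\|\delta_s-\delta_*\|\le\nu\quad\Longrightarrow\quad\|\delta_{s+1}-\delta_*\|^2<\|\delta_s-\delta_*\|^2-\eta_{\mathtt{atk}}/4. \tag{4}
$$

The premise holds for $\delta_1=x$, and so by induction at every step. The final squared distance is then less than $\nu^2-\eta_{\mathtt{atk}}T_{\mathtt{atk}}/4\le0$, a contradiction. ∎

For the outer loop, we take $u$ to be a scaled separator.

*Proof of Theorem 3.4.* Write $\eta=\eta_{\mathtt{tr}}$ and $T=T_{\mathtt{tr}}$, and put

$$
G_t=y_t\nabla_Wf_{W_t}(\tilde x_t),\qquad q_t=\phi(y_tf_{W_t}(\tilde x_t)).
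$$

The update is $W_{t+1}=W_t+\eta q_tG_t$, and $q_t=\phi(\langle G_t,W_t\rangle)$ by (1). Row $r$ of $G_t$ is $a_r\sigma'_{t,r}\,y_t\tilde x_t$ for some $\sigma'_{t,r}\in[\alpha,1]$, so $\|G_t\|_F\le K(R+\nu)$. The matrix $V=av_*^\top/K$ has unit norm and satisfies

$$
\langle G_t,V\rangle=\frac1K\sum_ra_r^2\,\sigma'_{t,r}\;y_t\langle v_*,\tilde x_t\rangle\ge\alpha K(\gamma-\nu)=\mu .
$$

For any $\lambda\ge0$, Lemma 3.6 with $\mathcal C=\mathbb R^{m\times d}$ and $u=\lambda V$ gives

$$
\|W_{t+1}-\lambda V\|_F^2\le\|W_t-\lambda V\|_F^2+2\eta(1-\lambda\mu q_t). \tag{5}
$$

Choose $\lambda=\omega+4/(\mu\epsilon)$, so that $\|W_1-\lambda V\|_F\le2\lambda$ and $T_0=8\lambda/(\eta\mu\epsilon)$. Summing (5) over $t\in[T]$ yields

$$
\frac1T\sum_{t=1}^Tq_t\le\frac1{\lambda\mu}+\frac{2\lambda}{\eta\mu T}\le\frac\epsilon4+\frac\epsilon4 .
$$

By Theorem 3.2, $q_t\ge1/4$ in every round in which a $\beta$-effective attack exists. Hence, almost surely, there are at most $2\epsilon T$ such rounds. Since $(x_t,y_t)$ is independent of $W_t$, round $t$ is one of them with probability $\mathbb E\,\varepsilon_\beta(W_t)$. Taking the expectation of their number gives $\sum_t\mathbb E\,\varepsilon_\beta(W_t)\le2\epsilon T$. ∎

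## 4 Discussion

The proof is a mistake bound. Every vulnerable example forces an update of weight $q_t\ge1/4$, and separability limits the total weight of all updates. The attack need not be nearly optimal, or even flip the label, which is why $\epsilon$ does not appear in (2).

**Dependent data.** Independence is used only in the last step. The bound of $2\epsilon T$ vulnerable rounds holds for any sequence of examples that obeys the norm and margin conditions, even an adaptively chosen one.

**The case $\beta=0$.** The lower bound on $\beta$ is used once, to absorb the linearization error in (3). Like [MA23], we obtain no guarantee at $\beta=0$ when $\alpha<1$ and $\nu>0$. The outer argument would give one for any attack that reaches $yf_W\le\log3$ whenever $\Delta(x)$ contains a point with $yf_W\le0$.

## References

[BGMSS18] A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.

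[CG19] Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019.

[CRWP19] Z. Charles, S. Rajput, S. Wright, and D. Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv:1905.09209, 2019.

[DHS01] R. Duda, P. Hart, and D. Stork. *Pattern Classification*, 2nd edition, Chapter 5. Wiley, 2001.

[FCG21] S. Frei, Y. Cao, and Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. arXiv:2101.01152, 2021.

[GCL+19] R. Gao, T. Cai, H. Li, L. Wang, C.-J. Hsieh, and J. D. Lee. Convergence of adversarial training in overparametrized neural networks. *NeurIPS*, 2019.

[JT18] Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

[JT20] Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

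[LT23] J. D. Li and M. Telgarsky. On achieving optimal adversarial test error. arXiv:2306.07544, 2023.

[MA23] P. Mianjy and R. Arora. Robustness guarantees for adversarially trained neural networks. *NeurIPS*, 2023. Our numbering and comments refer to the anonymous submission version, titled *Convergence Guarantees for Adversarial Training on Linearly Separable Data*.

[MMS+18] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[Nov62] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[Tyu24] A. Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. arXiv:2412.08424, 2024.

[ZPD+20] Y. Zhang, O. Plevrakis, S. S. Du, X. Li, Z. Song, and S. Arora. Over-parameterized adversarial training: An analysis overcoming the curse of dimensionality. *NeurIPS*, 2020.

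## A Appendix

Nothing above depends on this appendix. It shows that Lemma 3.6 also gives the attack guarantee of [MA23] in its original form. The original argument bounds $\|\delta_s-\delta_*\|$ by $\nu$, whereas membership in $\Delta(x)$ alone gives only $2\nu$. The induction used in (4) supplies the bound where it is needed.

**Proposition A.1 (Theorem 3.2 of [MA23]).** *Let $\delta_*$ be $\beta$-effective with $\beta\ge2\nu(1-\alpha)K$, and let $\eta_{\mathtt{atk}}K^2\|W\|_F^2\le1$. Then, for every $T_{\mathtt{atk}}\ge1$,*

$$
\phi(yf_W(\delta_*))\le2\phi(yf_W(\delta_{\mathtt{atk}}))+4\xi,\qquad\text{where }\ \xi:=\frac{\nu^2}{\eta_{\mathtt{atk}}T_{\mathtt{atk}}}.
$$

*Proof.* Keep $g_s$ and $q_s$ from the proof of Theorem 3.2, and let $M=-yf_W(\delta_*)\ge0$. We first check that

$$
\big(1-\tfrac12\phi(-M)\big)(3+M)\ge2 .
$$

For $M\ge1$, the two factors are at least $1/2$ and $4$. For $M\le1$, use $\phi(-M)\le\frac12+\frac M4$, which follows from $|\phi'|\le\frac14$. The product is then at least $\frac94+\frac{M(3-M)}8\ge2$.

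Suppose the proposition fails. Then $q_s>1-\frac12\phi(-M)+2\xi$ for all $s\in[T_{\mathtt{atk}}]$, and so $q_s(3+M)>2+6\xi$. Whenever $\|\delta_s-\delta_*\|\le\nu$, inequality (3) gives $2\langle g_s,\delta_*\rangle\ge M$. By Lemma 3.6, the squared distance to $\delta_*$ then falls by more than $6\eta_{\mathtt{atk}}\xi=6\nu^2/T_{\mathtt{atk}}$. By induction from $\delta_1=x$, this happens at every step. The final squared distance is therefore less than $\nu^2-6\nu^2\le0$, a contradiction. ∎
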